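# Masking Breakdown of the Spatial Outlier Identifier, and a Short Proof by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dang and Serfling (2010) showed that, for a sample of size $N$ and a threshold $0\le\lambda<1$, the spatial outlier identifier has *masking breakdown point* $N^{-1}\lceil(1-\lambda)N/2\rceil$, relative to any continuous distribution with full support. We give a short proof, valid for every data set in every dimension. For the upper bound, the contaminants are *reflections* of data points through the point to be masked, so that spatial signs cancel exactly in pairs. The lower bound comes from one elementary inequality. Neither finite-sample step involves a limit. The reflection gives the same upper bound for the Mahalanobis spatial identifier under any positive definite standardization. Under the regularity condition of Dang and Serfling, it also yields their formula for the projection identifier when $\lambda\ge1/2$ or the dimension is 2. We record a correction to their halfspace formula as well.

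*AMS 2000 Subject Classification*: Primary 62G35, Secondary 62H99.

*Key words and phrases*: outlier identification; masking; breakdown point; spatial signs; depth functions.

## 1 Introduction

An outlier identifier is computed from the same data that it screens, so a group of bad observations may cause an extreme point to pass as ordinary. This is *masking*. The *masking breakdown point* (MBP) is the least fraction of contaminants that can mask arbitrarily extreme points. It goes back to Davies and Gather [3] and Becker and Gather [1], and Dang and Serfling [2] developed it for identifiers based on *depth functions*.

The most substantial proof in [2] is that of Theorem 3.5, the exact MBP of the *spatial* identifier, which we take as that paper's main theorem. There the contaminants are placed together so as to oppose the resultant of the remaining spatial signs. Both bounds are then obtained by expanding the signs as the masked point tends to infinity. The extension to the affine invariant *Mahalanobis spatial* identifier is only sketched, because the resultant then depends on a scatter matrix that itself depends on the contaminants.

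Later, Wang and Serfling [12] derived masking and swamping breakdown points for the Mahalanobis distance, Mahalanobis spatial, and projection identifiers. The value $N^{-1}\lceil(1-\lambda)N/2\rceil$ also arises as the breakdown point of *spatial quantiles*, in Konen and Paindaveine [6] and Shin and Oh [11]. Those results concern minimizers of a loss function, and passing from them to the MBP takes further work. A sample quantile of order $\lambda$ lying on a data point need not be a nonoutlier at threshold $\lambda$. Also, when $(1-\lambda)N/2$ is an integer, the breakdown point can depend on which minimizer is selected [11, Theorem 4.2].

Here we cancel the signs *one at a time*. To mask a point $x$, we take as contaminants the reflections through $x$ of other observations. Nothing need then be known about the length or direction of the resultant, $x$ need not be remote, and the scatter matrix plays no role.

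The ingredients have precedents. Contamination by a transformed copy of the data is a classical source of breakdown bounds (Lopuhaä and Rousseeuw [7], Davies and Gather [4]). Paindaveine and Van Bever [9] make a point central by symmetrizing a distribution about it. Our lower bound is a limit-free form of the argument in [2], close to those for the spatial median in [7, Theorem 2.2] and Minsker [8, Lemma 2.1]. Our contribution is the use of a partial reflection to get the exact MBP, and the short proof that results.

Section 2 fixes notation. The complete proof of the main theorem is in Sections 3.2 and 3.3. Section 3.4, which that proof does not need, treats the halfspace and projection identifiers.

## 2 Outlyingness functions

Let $F$ be a distribution on $\mathbb R^d$, let $X\sim F$, and let $\|\cdot\|$ be the Euclidean norm. The sample version $O(x,\mathbb Z)$ of an outlyingness function $O(x,F)$ uses the empirical distribution of $\mathbb Z=(Z_1,\dots,Z_N)$. See [2] for the origins of the following examples.

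**Spatial outlyingness.** Let $S(y)=y/\|y\|$ for $y\ne0$, and $S(0)=0$. Then

$$O_{\rm S}(x,F)=\|E\,S(x-X)\|,\qquad O_{\rm S}(x,\mathbb Z)=\frac1N\Big\|\sum_{i=1}^N S(x-Z_i)\Big\|.$$

The sign function $S$ is odd and has norm at most 1. Moreover, for all $x$ and $z$,

$$x'S(x-z)=\|x-z\|+z'S(x-z)\ \ge\ \|x\|-2\|z\|. \tag{1}$$

**Mahalanobis spatial outlyingness.** Given a symmetric positive definite matrix $C(F)$, put

$$O_{\rm MS}(x,F)=O_{\rm S}(Ax,F_{AX}),\qquad A=C(F)^{-1/2}.$$

We shall not need any equivariance property of $C$.

**Halfspace outlyingness.** Put $O_{\rm H}(x,F)=1-2D_{\rm H}(x,F)$, where the depth $D_{\rm H}(x,F)$ is the infimum of the probabilities of closed halfspaces containing $x$.

**Projection outlyingness.** Put $O_{\rm P}=\widetilde O/(1+\widetilde O)$, where

$$\widetilde O(x,F)=\sup_{\|u\|=1}\frac{|u'x-\mathrm{Med}(u'X)|}{\mathrm{MAD}(u'X)},$$

with $0/0=0$, and with $O_{\rm P}=1$ when $\widetilde O=\infty$. As in [2], the sample version for $N\ge d\ge2$ uses the modified scale $\mathrm{MAD}_{d-1}$. This averages the absolute deviations from the median that have ranks $\lfloor(N+d-1)/2\rfloor$ and $\lfloor(N+d)/2\rfloor$.

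## 3 Masking robustness

### 3.1 Masking breakdown point

Fix a data set $\mathbb X_N=(X_1,\dots,X_N)$ and a threshold $\lambda\in[0,1)$, which may depend on $N$. A point $x$ is a *nonoutlier* of a sample $\mathbb Z$ if $O(x,\mathbb Z)\le\lambda$. Call $\mathbb Z$ a *$k$-replacement* of $\mathbb X_N$ if $Z_i=X_i$ for at least $N-k$ indices. The points that $k$ contaminants can mask form the set

$$M_k=\{x: O(x,\mathbb Z)\le\lambda\text{ for some $k$-replacement }\mathbb Z\}.$$

*Masking breakdown* occurs with $k$ replacements if $M_k$ meets the outlier region $\{x:O(x,F)>\gamma\}$ for every $\gamma<1$, that is, if

$$\sup_{x\in M_k}O(x,F)=1.$$

The MBP $\varepsilon_M(\lambda,\mathbb X_N)$ is the least such $k$, divided by $N$. This is the definition of [2, Section 3.2].

### 3.2 Evaluation of the masking breakdown point

Dang and Serfling [2, Theorem 3.1] take $F$ continuous with support $\mathbb R^d$, and they assume that $O(x,F)\to1$ exactly when $\|x\|\to\infty$. All that we need from $F$ is the resulting property that, for $M\subset\mathbb R^d$,

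$$\sup_{x\in M}O(x,F)=1\quad\text{if and only if}\quad M\text{ is unbounded}. \tag{2}$$

Under (2), the MBP is determined by the first $k$ for which $M_k$ is unbounded. For completeness, we check that in the spatial case (2) need not be assumed.

**Lemma 3.1** *If $F$ is continuous with support $\mathbb R^d$, then $O_{\rm S}$ and $O_{\rm MS}$ satisfy (2).*

PROOF. Since $F$ has no atoms, $O_{\rm S}(\cdot,F)$ is continuous by bounded convergence. It never equals 1, for otherwise $S(x-X)$ would be almost surely constant and $F$ would be carried by a half-line. Its supremum over a bounded set is therefore less than 1. On the other hand, (1) and bounded convergence give $O_{\rm S}(x,F)\ge E\,[S(x)'S(x-X)]\to1$ as $\|x\|\to\infty$. The case of $O_{\rm MS}$ follows by a linear change of coordinates. □

### 3.3 Spatial and Mahalanobis spatial outlier identifiers

Write

$$k_*=\left\lceil\frac{(1-\lambda)N}{2}\right\rceil,$$

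so that $1\le k_*\le\lceil N/2\rceil$. We prove Theorem 3.5 of [2] together with a description of $M_k$ on either side of breakdown.

**Theorem 3.1** *Using $O_{\rm S}$, with any data set $\mathbb X_N$ in $\mathbb R^d$ and any $\lambda\in[0,1)$:*

*(i) $M_{k_*}=\mathbb R^d$.*

*(ii) If $k<k_*$, then every $x\in M_k$ satisfies*

$$\|x\|\le\frac{2\sum_{i=1}^N\|X_i\|}{(1-\lambda)N-2k}. \tag{3}$$

*Hence, for $F$ continuous with support $\mathbb R^d$, or any other $F$ satisfying (2),*

$$\varepsilon_M^{\rm S}(\lambda,\mathbb X_N)=N^{-1}\left\lceil\frac{(1-\lambda)N}{2}\right\rceil .$$

**Corollary 3.1** *Let $F$ be continuous with support $\mathbb R^d$, and let $C$ assign a symmetric positive definite matrix to $F$ and to each sample. Then*

$$\varepsilon_M^{\rm MS}(\lambda,\mathbb X_N)\le k_*/N.$$

*Equality holds if the ratio of the largest to the smallest eigenvalue of $C(\mathbb Z)$ is bounded over all $(k_*-1)$-replacements $\mathbb Z$.*

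**Remark 3.1** (a) The data may be tied or collinear, and integer values of $(1-\lambda)N/2$ need no separate treatment.

(b) Corollary 3.1 of [2] lists as a second upper bound the explosion breakdown point of $C$, the least fraction of replacements that makes its largest eigenvalue unbounded. That bound fails in general, since $O_{\rm MS}$ ignores the scale of $C$. For example, if $d=1$ and $C$ is one plus the variance, then one contaminant explodes $C$, yet $O_{\rm MS}=O_{\rm S}$. □

PROOF OF THEOREM 3.1. (i) Given $x$ and $k\le\lceil N/2\rceil$, replace the last $k$ observations so that

$$Z_i+Z_{N+1-i}=2x,\qquad i=1,\dots,k. \tag{4}$$

That is, set $Z_{N+1-i}=2x-X_i$, except that when $2k=N+1$ the middle observation is its own partner and is moved to $x$. Since $S$ is odd, the signs $S(x-Z_i)$ of the points appearing in (4) sum to zero. There remain $\max\{N-2k,0\}$ signs, each of norm at most 1. For $k=k_*$ this number is at most $\lambda N$, and so $O_{\rm S}(x,\mathbb Z)\le\lambda$.

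(ii) Let $O_{\rm S}(x,\mathbb Z)\le\lambda$ for a $k$-replacement $\mathbb Z$. Apply (1) to $N-k$ unaltered points, and the bound $x'S(x-Z_i)\ge-\|x\|$ to the other $k$. Then

$$\lambda N\|x\|\ \ge\ \sum_{i=1}^N x'S(x-Z_i)\ \ge\ (N-2k)\|x\|-2\sum_{i=1}^N\|X_i\|.$$

Since $k<k_*$ means $2k<(1-\lambda)N$, this is (3).

Thus $M_k$ first becomes unbounded at $k=k_*$, and (2) gives the MBP. □

PROOF OF COROLLARY 3.1. Form $\mathbb Z$ by (4) with $k=k_*$, and *then* put $A=C(\mathbb Z)^{-1/2}$. Whatever this matrix is, the map $y\mapsto S(Ay)$ is odd and has norm at most 1. The proof of (i) therefore applies unchanged, and $M_{k_*}=\mathbb R^d$.

Now suppose that the eigenvalue ratio is bounded by $\kappa$. Let $x$ be a nonoutlier of a $k$-replacement $\mathbb Z$ with $k<k_*$, and again put $A=C(\mathbb Z)^{-1/2}$. By (ii) applied to the transformed data, (3) holds with $Ax$ and $AX_i$ in place of $x$ and $X_i$. Hence $\|x\|$ is at most $\sqrt\kappa$ times the right side of (3). Both claims now follow from Lemma 3.1. □

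### 3.4 Masking breakdown points for two further outlyingness functions

Here we assume (2) for the function in question, as is done in [2]. It holds, for instance, when $F$ is nonsingular normal. Put $R=\max_i\|X_i\|$.

#### 3.4.1 Halfspace depth outlier identifier

This case requires only the counting argument of Donoho and Gasko [5] and of [2]. We include it to settle the exact value.

**Theorem 3.2** *Using $O_{\rm H}$, under (2), we have $\varepsilon_M^{\rm H}(\lambda,\mathbb X_N)=k_*/N$.*

PROOF. A point $x$ is a nonoutlier exactly when every closed halfspace containing it holds at least $k_*$ sample points. Placing $k_*$ contaminants at $x$ achieves this. If $k<k_*$ and $\|x\|>R$, then the halfspace $\{z:x'z\ge\|x\|^2\}$ contains $x$ but no $X_i$, so $x\notin M_k$. □

**Remark 3.2** Theorem 3.3 of [2] gives the minimum of $k_*/N$ and the replacement breakdown point of the halfspace median (the centroid of the deepest points).

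(a) The formulas agree when $\lambda\ge(d-1)/(d+1)$. Indeed, every sample has a point of depth at least $1/(d+1)$ (Rado [10]). The median of any $k$-replacement then lies in $M_k$, which is bounded for $k<k_*$.

(b) For lower thresholds the extra term can give the wrong value. The halfspace median of three noncollinear points in the plane is their mean, which one contaminant breaks down. Yet $k_*=2$ when $\lambda<1/3$. □

#### 3.4.2 Projection depth outlier identifier

Theorem 3.4 of [2] relies on Zuo's [13] breakdown theorem for the projection median, and it assumes general position and $N\ge2(d-1)^2+d$. In the range below, the reflection (4) replaces that theorem and removes both assumptions.

**Theorem 3.3** *Using $O_{\rm P}$ with $\mathrm{MAD}_{d-1}$ and $N\ge d\ge2$, under (2), we have*

$$\varepsilon_M^{\rm P}(\lambda,\mathbb X_N)\ge N^{-1}\left\lceil\frac{N-d+2}{2}\right\rceil,$$

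*with equality if $\lambda\ge1/2$ or $d=2$.*

**Remark 3.3** Equality is stated in [2] with no condition on $\lambda$, but some condition is necessary. Take $d=3$, $N$ odd, and $\lambda=0$. After $(N-1)/2$ replacements, every projected median still lies in $[-R,R]$. Every nonoutlier then has norm at most $R$, so there is no breakdown. Our range includes the thresholds $0.81\le\lambda\le0.90$ of [2, Example 3.1]. We do not determine the exact MBP for $d\ge3$ and $\lambda<1/2$. □

PROOF OF THEOREM 3.3. Put $h=\lfloor(N+d)/2\rfloor>N/2$ and $k_0=N-h+1=\lceil(N-d+2)/2\rceil$. For a sample $\mathbb Z$ and a unit vector $u$, let $m$ be the median of the $u'Z_i$. Let $D_{(1)}\le\dots\le D_{(N)}$ be the ordered deviations $|u'Z_i-m|$. Then

$$\tfrac12\big(D_{(h-1)}+D_{(h)}\big)\le\mathrm{MAD}_{d-1}\le D_{(h)}.$$

If $k<k_0$, at least $h$ points are unaltered, so $|m|\le R$ and $D_{(h)}\le2R$. For nonzero $x\in M_k$, taking $u=S(x)$ gives $\|x\|\le R+2R\lambda/(1-\lambda)$. This proves the lower bound.

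Now let $k=k_0\le\lceil N/2\rceil$, take any $x$, and form $\mathbb Z$ by (4). If $2k\ge N$, as happens when $d=2$, then $\mathbb Z$ is symmetric about $x$ and $O_{\rm P}(x,\mathbb Z)=0$.

Otherwise (4) provides $k$ disjoint pairs. Given $u$, choose the pair whose larger deviation is least, and call its deviations $a\ge b$. At least $k$ deviations are $\ge a$ and at least $k+1$ are $\ge b$, so $D_{(h)}\ge a$ and $D_{(h-1)}\ge b$. Since $x$ is the midpoint of the pair,

$$|u'x-m|\le\tfrac12(a+b)\le\mathrm{MAD}_{d-1}.$$

Hence $O_{\rm P}(x,\mathbb Z)\le1/2$. It follows that $M_{k_0}=\mathbb R^d$ whenever $\lambda\ge1/2$ or $d=2$. □

### 3.5 Conclusions and comments

The spatial MBP comes down to a count. Each contaminant removes *two* signs from the sum: that of the observation it replaces and that of the observation it mirrors. Once at most $\lambda N$ signs are left, any chosen point is masked. Inequality (1) shows that no other placement masks remote points with fewer contaminants. The cancellation uses only that the sign function is odd and bounded by 1, which is why it survives standardization by a matrix computed from the contaminated data.
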